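# THE COST OF REPLACING A POLYHEDRON BY FINITE LISTS IN A MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

## PREFACE

This paper compares two ways of describing the choices available in a controlled Markov chain: by linear inequalities and by lists. It is addressed to readers working on Markov decision processes, stochastic games, or the size of linear programming formulations.

## SUMMARY

A polyhedron of transition distributions can be replaced by the list of its extreme points. We ask how much can be saved by using instead a network of auxiliary states, each having a finite list. The network must be built independently of the costs and must be left with probability one. It may have cycles, arbitrary real probabilities, and arbitrarily long passage times.

For the distributions on $k\times k$ states with uniform marginals, the least total length of the lists in an exact one-player replacement is $2^k$, up to a polynomial factor. Certain faces of this polyhedron, described by $O(n)$ constraints, require length $2^{\Omega(n)}$. Even with two players, any fixed error below $1/2$ for the full polyhedron requires length $\exp\Omega(\sqrt k/\log^{3/2}k)$. The best error attainable with polynomial length is $1/2-k^{-1/2+o(1)}$.

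## CONTENTS

1. Introduction
2. The Problem
3. Exact Replacement
4. Approximate Replacement—Two Tools
5. The Lower Bound
6. A Replacement of Polynomial Size

References

## 1. INTRODUCTION

Dantzig and Wolfe [7] studied the choice of transition probabilities in a Markov chain under two descriptions of the alternatives. In their case (a), the distributions available at a state are listed. In their case (b), they are defined by linear inequalities. The second case is brought under the first by passing to the extreme points, which their algorithm generates as needed. The same passage to extreme points has since been used to turn problems about probabilistic automata [18] and robust decision processes [5] into finite stochastic games, possibly of exponential size.

Extra states can sometimes remove this growth. Suppose that $n$ is even and that every distribution on $n$ states with entries at most $2/n$ is allowed. There are $\binom{n}{n/2}$ extreme points. Yet a controller can scan the states in order, selecting half of them and remembering only the number $i$ of selections still to be made. Upon making a selection, it moves to that state with probability $1/i$. This takes only $O(n^2)$ listed distributions. If such a device were always available, case (b) would be little more than a convenient notation for case (a).

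The following example shows that it is more. Let the next state be a pair of inventory levels, each taking $k$ values. Require each level to be uniformly distributed, and leave their dependence free. The allowed distributions form a polyhedron $B_k$, the assignment polytope scaled by $1/k$. We consider networks of auxiliary states that are fixed before the costs are known and are left with probability one.

* To reproduce $B_k$ exactly with one controller, $\binom{k}{\lfloor k/2\rfloor}$ listed distributions are necessary and $k2^{k-1}$ suffice (Theorem 1). Certain faces with $O(n)$ constraints need $2^{\Omega(n)}$ (Theorem 2). In this setting, listing the extreme points is therefore optimal in the worst case, apart from the constant in the exponent.
* Suppose that an opposing player is admitted, and that the value need only be correct to within $1/2-\gamma$ for terminal prices in $[0,1]$. Then $\exp(c\gamma\sqrt k/\log^{3/2}k)-k^2$ distributions are still necessary, for an absolute constant $c>0$ (Theorem 4). Polynomially many suffice when $\gamma=1/(4\sqrt k)$ (Theorem 5). The best $\gamma$ attainable in polynomial size is thus determined up to logarithmic factors.

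The closest earlier results concern computations without cycles. Jerrum and Snir [13] proved an exponential bound for solving the assignment problem by maxima and sums. Fiorini and Pashkovich [10] proved the bound $\Omega(2^k/\sqrt k)$ for representing the assignment polytope by uncapacitated flows, where cycles can be contracted. Hertrich and Stargalla [12] obtained an exponential bound for circuits that may also multiply by positive constants. This covers our exact one-player networks when they are acyclic. For monotone Boolean circuits detecting a perfect matching, Razborov's bound [17] was raised to $\exp(k^{1/3-o(1)})$ by Cavalar, Göös, Riazanov, Sofronova, and Sokolov [4], and to $\exp\Omega(\sqrt k)$ by Rao [16]. These Boolean bounds also apply to *exact* two-player networks, since a small monotone circuit decides whether the maximizer can avoid all terminals of price zero. Lower bounds for acyclic circuits with monotone real gates go back to Pudlák [15].

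Cycles of chance moves are the new difficulty. Unrolling them multiplies the size of a network by its passage time, which is not bounded by any function of that size. The usual induction from inputs to output is therefore unavailable. In the exact case we replace it by a maximum principle. In the approximate case, which is the main result, we use Razborov's idea of approximating each gate by small matchings, but obtain all the approximations at once from the dual prices of a single transportation problem.

## 2. THE PROBLEM

Let $E$ be a finite set of states, called *exits*, and let $S$ be a convex polyhedron of distributions on $E$, all of cost zero. For prices $\pi=(\pi_j)_{j\in E}$, the subproblem of [7] is to find

$$h(\pi)=\max_{P\in S}\ \pi P. \tag{2.1}$$

A *replacement* consists of a finite set $W$ of auxiliary states, an entry state $s_0\in W$, and, for each $s\in W$, a finite nonempty set $A_s$ of distributions on $W\cup E$. These distributions are called *columns*. One condition is imposed:

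> Whichever single column is chosen from each $A_s$, the resulting chain reaches $E$ with probability one from every state of $W$.

The *size* of the replacement is $N=\sum_s|A_s|$. Each choice of columns gives a distribution of the exit reached from $s_0$. Let $X$ be the convex hull of these distributions. The replacement is *exact* if $X=S$.

To insert a replacement in the linear program of [7], add a balance equation for each auxiliary state and a variable of cost zero for each column. Leave the new variables out of the normalizing equation, so that auxiliary moves take no time. The effect is to substitute $X$ for $S$.

The values of the states satisfy

$$f_j=\pi_j\quad(j\in E),\qquad f_s=\max_{a\in A_s}\sum_t a(t)f_t\quad(s\in W). \tag{2.2}$$

In a *two-player* replacement, "max" is changed to "min" at some of the states. In either case these are the equations of a stopping game, and they have a unique solution $f(\pi)$; see [6]. The *error* of the replacement is

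$$\varepsilon=\max_{\pi\in[0,1]^E}\ |f_{s_0}(\pi)-h(\pi)|. \tag{2.3}$$

With one player, $f_{s_0}(\pi)=\max_{P\in X}\pi P$, and $\varepsilon$ is the Hausdorff distance between $X$ and $S$ in total variation.

This error appears in very simple Markov programs. Let one state have the alternatives $S$, and let each exit $j$ return to that state at cost $-2\pi_j$. The least expected cost per stage is $-h(\pi)$ before the replacement and $-f_{s_0}(\pi)$ after it. It is essential that one replacement serve for all $\pi$. Nothing below restricts transformations that first examine the costs.

In the examples, $E$ is the edge set of a bipartite graph $G$ with $k\ge2$ left vertices and $k$ right vertices. The set of all $2k$ vertices is denoted by $U$. Define

$$B(G)=\Big\{P\ge0:\ \sum_{j\text{ incident with }u}P_j=\frac1k\ \text{ for all }u\in U\Big\}. \tag{2.4}$$

The extreme points of $B(G)$ are the uniform distributions on the perfect matchings of $G$. For the complete bipartite graph we write $B_k$. Matchings need not be perfect unless so stated, and logarithms are natural.

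## 3. EXACT REPLACEMENT

Fix an exact one-player replacement for $B(G)$. Discard the auxiliary states that cannot be reached from $s_0$ by any sequence of columns.

The first step is the stochastic form of an observation made for flows in [10]. Fix a vertex $u$. Let $g_t^+$ and $g_t^-$ be the greatest and least probabilities, starting from $t$, of leaving by an edge incident with $u$. For $a\in A_s$,

$$g_s^+\ \ge\ \sum_t a(t)g_t^+\ \ge\ \sum_t a(t)g_t^-\ \ge\ g_s^-.$$

If $g_s^+=g_s^-$, equality holds throughout, and $g_t^+=g_t^-$ whenever $a(t)>0$. At $s_0$ both numbers are $1/k$. They therefore agree at every state. Writing $\rho_t(u)$ for their common value, we have

$$\rho_s(u)=\sum_t a(t)\rho_t(u)\qquad(s\in W,\ a\in A_s,\ u\in U). \tag{3.1}$$

A column $a$ assigns to each vertex $u$ a *label*, namely the list $(\rho_t(u))_{t:\,a(t)>0}$. Call the column *balanced* if no label belongs to more than $k/2$ left vertices. Say that it *admits* a perfect matching if the two ends of each edge of that matching have the same label.

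**Lemma 1.** *Every perfect matching of $G$ is admitted by a balanced column.*

*Proof.* Let $M$ be a perfect matching. The uniform distribution on $M$ is an extreme point of $X$, so it is produced by some choice of columns $a_s\in A_s$. Let $W_M$ consist of the auxiliary states reachable from $s_0$ under this choice.

If $s\in W_M$ and $a_s(t)>0$, the chain started at $t$ exits in $M$ with probability one. For an edge $uv\in M$, both $\rho_t(u)$ and $\rho_t(v)$ then equal the probability of exiting at $uv$. Thus $a_s$ admits $M$.

Suppose that none of these columns is balanced. For each $s\in W_M$ there is then a set of more than $k/2$ left vertices on which $\rho_t$ is constant for every $t$ with $a_s(t)>0$. By (3.1), $\rho_s$ is constant on the same set. For each state $t$ concerned, let $w_t$ be the value that $\rho_t$ takes on more than half of the left vertices. This value is unique, and (3.1) gives

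$$w_s=\sum_t a_s(t)w_t\qquad(s\in W_M).$$

At an exit, $\rho_t$ is nonzero on just one left vertex, so $w_t=0$. Since the chain is absorbed in the exits, $w_{s_0}=0$. But $\rho_{s_0}$ is identically $1/k$, a contradiction. ∎

**Theorem 1.** *The least size of an exact one-player replacement for $B_k$ lies between $\binom{k}{\lfloor k/2\rfloor}$ and $k2^{k-1}$.*

*Proof.* Suppose that the labels of a balanced column divide the left vertices into classes of sizes $c_1,c_2,\dots$. The column admits at most $\prod c_i!$ perfect matchings. Since every $c_i\le k/2$, these sizes are majorized by $(\lceil k/2\rceil,\lfloor k/2\rfloor,0,\dots)$. Convexity of $\log c!$ gives $\prod c_i!\le\lceil k/2\rceil!\,\lfloor k/2\rfloor!$. There are $k!$ perfect matchings, so Lemma 1 yields the lower bound.

For the upper bound use the familiar recursion on subsets. Take a state for each proper subset $J$ of the right vertices, with the empty set as entry. If $|J|=i-1$, give this state one column for each $v\notin J$. With probability $1/(k-i+1)$ the column exits at the edge joining the $i$-th left vertex to $v$. Otherwise it moves to $J\cup\{v\}$. The exit distributions are precisely the uniform distributions on perfect matchings, and the size is $\sum_J(k-|J|)=k2^{k-1}$. ∎

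A bounded polyhedron described by $n$ inequalities and any number of equations has at most $2^n$ extreme points. It therefore has an exact replacement of size at most $2^n$. Sparse graphs show that this order of growth cannot be improved.

**Theorem 2.** *For every sufficiently large $k$ there is a graph $G$ with $n=100k$ edges such that every exact one-player replacement for $B(G)$ has size at least $(1.1)^{n/100}$. This polyhedron is described by $n$ inequalities and $2k$ equations.*

*Proof.* Three published results are used.

1. For large $k$ there is a simple $100$-regular graph on $k$ vertices whose adjacency eigenvalues, other than the first, have absolute value at most $20$ [11, 2]. Here $20>2\sqrt{99}$.
2. A doubly stochastic matrix of order $k$ has permanent at least $k!/k^k$ [8].
3. A zero-one matrix with positive row sums $d_i$ has permanent at most $\prod_i(d_i!)^{1/d_i}$ [3].

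Let $G$ be the bipartite graph whose left-right adjacency matrix is the matrix in (1). By (2), it has at least $(100/e)^k$ perfect matchings.

Consider a balanced column that admits some perfect matching. There is a set of labels carried by $\beta k$ left vertices, with $1/3\le\beta\le2/3$. Indeed, take one class of size at least $k/3$ if there is one, and otherwise accumulate classes until that size is reached. The same labels are carried by $\beta k$ right vertices. Denote these left and right sets by $I$ and $J$.

Every admitted matching uses only edges between $I$ and $J$ or between their complements. Split the indicator vectors of these sets into constant parts and parts of sum zero, and apply (1). The number of such edges is at most

$$k\big[100(\beta^2+(1-\beta)^2)+40\beta(1-\beta)\big]=k\big[100-160\beta(1-\beta)\big]\le65k.$$

Let $d_i$ be the left degrees in this subgraph. By (3) and two applications of the arithmetic-geometric mean inequality, the column admits at most

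$$\prod_i\frac{d_i+1}{2}\le33^k$$

perfect matchings. Since $100/(33e)>1.1$, Lemma 1 completes the proof. ∎

## 4. APPROXIMATE REPLACEMENT—TWO TOOLS

Once an error or a second player is allowed, the marginals $\rho_t$ are no longer well defined. This section prepares a different argument.

### The Transportation Problem

The first lemma says that many functions can be given large sets of minimizers by adding one common penalty, which is usually zero.

**Lemma 2.** *Let $\mu$ be a probability measure on a finite set $\Omega$, and let $\delta>0$. For $i=1,\dots,J$, let $\varphi_i$ be a real function on a set $\Omega_i\subseteq\Omega$ with $\mu(\Omega_i)\ge J\delta$. There is a function $\psi:\Omega\to[0,\infty)$ such that*

*(i) $\mu\{\psi>0\}\le J\delta$;*

*(ii) for every $i$, the minimizers of $\varphi_i+\psi$ on $\Omega_i$ form a set of measure at least $\delta$.*

*Proof.* Introduce variables $y_{i\omega}\ge0$ for $\omega\in\Omega_i$. Minimize $\sum\varphi_i(\omega)y_{i\omega}$ subject to

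$$\sum_\omega y_{i\omega}=\delta\quad\text{for all }i,\qquad\sum_i y_{i\omega}\le\mu(\omega)\quad\text{for all }\omega. \tag{4.1}$$

The choice $y_{i\omega}=\delta\mu(\omega)/\mu(\Omega_i)$ is feasible. Take an optimal solution $y$. Duality gives numbers $\theta_i$ and $\psi(\omega)\ge0$ such that

$$\theta_i\le\varphi_i(\omega)+\psi(\omega)\qquad(\omega\in\Omega_i),$$

with equality wherever $y_{i\omega}>0$. Moreover, the capacity $\mu(\omega)$ is exhausted wherever $\psi(\omega)>0$.

The total shipment is $J\delta$, which proves (i). The points receiving a shipment from $i$ minimize $\varphi_i+\psi$ and have total capacity at least $\delta$, which proves (ii). ∎

### Uncovered Matchings

From now on $G$ is complete. A set $Z\subseteq U$ *covers* an edge if it contains an end of that edge. It covers a matching if it covers all its edges. The *remainder* $F-Z$ consists of the edges of $F$ not covered by $Z$. Write $U(F)$ for the set of ends of $F$. Let $\mu_q$ be the law of a random subset of $U$ containing each vertex independently with probability $q$.

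The next two lemmas combine the minimal-fragment argument of Park and Pham [14], which descends from [1], with the random coloring used in [4]. They play the role that the spread matching lemma plays in [16], where the scale $\sqrt k$ was first reached. Proofs are given for the form needed here. "Minimal" always refers to inclusion.

**Lemma 3.** *Let $\mathcal F$ be a family of matchings with at most $\ell$ edges each, where $\ell\ge1$ is an integer. If $Z$ has law $\mu_q$, $0<q\le1$, the expected number of minimal members of $\{F-Z:F\in\mathcal F\}$ is at most $(e\ell/q^2)^\ell$.*

*Proof.* First let $\mathcal H$ be any family of vertex sets of size at most $2\ell$. For each $D\subseteq U$ containing a member of $\mathcal H$, fix one such member $H(D)$.

Suppose that $K$ is minimal in $\{H\setminus Z:H\in\mathcal H\}$, and put $D=Z\cup K$. Then $H(D)\setminus Z\subseteq K$, and minimality forces equality. Hence $K\subseteq H(D)$. The pair $(D,K)$ determines $Z=D\setminus K$. The expected number of minimal sets $K$ is therefore at most

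$$\sum_D\mu_q(D)\sum_{K\subseteq H(D)}\Big(\frac{1-q}{q}\Big)^{|K|}\le q^{-2\ell}. \tag{4.2}$$

Now color the vertices independently and uniformly with $\ell$ colors. Call a matching *separated* if the two ends of each edge have the same color and different edges have different colors. A given member of $\mathcal F$ is separated with probability at least $\ell!/\ell^{2\ell}\ge(e\ell)^{-\ell}$.

For a fixed coloring, let $\mathcal H$ consist of the sets $U(F)$ with $F\in\mathcal F$ separated. For $K\subseteq U$, let $T(K)$ be the set of edges whose two ends lie in $K$ and have the same color. The map $T$ preserves inclusion, and for separated $F$,

$$T(U(F)\setminus Z)=F-Z.$$

Suppose that $F-Z$ is a minimal remainder and $F$ is separated. Choose a minimal member $K$ of $\{H\setminus Z:H\in\mathcal H\}$ inside $U(F)\setminus Z$. Then $T(K)$ is a remainder contained in $F-Z$, so it equals $F-Z$.

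Thus, for fixed $Z$, each minimal remainder is the image of a minimal set $K$ with probability at least $(e\ell)^{-\ell}$ over the coloring. Averaging over $Z$ and using (4.2) proves the lemma. ∎

Put

$$L=\log k,\qquad R=k/e^2,\qquad Q=k/(3e^5).$$

**Lemma 4.** *Suppose that $L\ge4$, that $0<p\le1$, that $\ell$ is an integer with $1\le\ell<e^\Delta$, and that*

$$8\Delta\sqrt L+2L\sqrt\ell\le p\sqrt Q. \tag{4.3}$$

*Let $Y$ be a family of vertex sets with $\mu_p(Y)\ge e^{-\Delta}$. Let $\mathcal F$ be a family of matchings with at most $\ell$ edges each, none of them covered by a member of $Y$. Then there is a family $\mathcal G$ of nonempty submatchings of members of $\mathcal F$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and*

$$\sum_{T\in\mathcal G}R^{-|T|}\le\frac12. \tag{4.4}$$

*Proof.* Define $\ell_1=\ell$ and $\ell_{i+1}=\lfloor(1-1/L)\ell_i\rfloor$, stopping on reaching zero. There will be one round for each positive $\ell_i$, hence at most $\ell$ rounds. Summing over the rounds,

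$$\sum_i\ell_i^{1/2}\le2L\sqrt\ell,\qquad\sum_i\ell_i^{-1/2}\le4\sqrt L. \tag{4.5}$$

The first sum is bounded by a geometric series with ratio $\sqrt{1-1/L}\le1-1/(2L)$. In the second, the terms with $\ell_i>L$ contribute at most $2\sqrt L$ for the same reason. The remaining $\ell_i$ are distinct positive integers not exceeding $L$, and also contribute at most $2\sqrt L$.

For round $i$, draw $\lceil2\Delta/\ell_i\rceil$ sets with law $\mu_{q_i}$, where $q_i=\sqrt{\ell_i/Q}$. All draws are independent. By (4.3) and (4.5),

$$\sum_i\lceil2\Delta/\ell_i\rceil\,q_i\le p.$$

Adding one more independent set of suitable density, we may arrange that the union $Z$ of all the sets has law $\mu_p$.

Start with $\mathcal F_1=\mathcal F$ and $\mathcal G$ empty. At round $i$ the members of $\mathcal F_i$ have at most $\ell_i$ edges. Select the first set drawn for this round that leaves at most $(e^2Q)^{\ell_i}$ minimal remainders of $\mathcal F_i$. If there is none, the procedure fails. Otherwise put the minimal remainders with more than $\ell_{i+1}$ edges into $\mathcal G$, and let the other minimal remainders form $\mathcal F_{i+1}$.

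Condition on the earlier rounds. By Lemma 3 and Markov's inequality, each set drawn for round $i$ is unsuitable with probability at most $e^{-\ell_i}$. The round therefore fails with probability at most $e^{-2\Delta}$. The whole procedure fails with probability at most $\ell e^{-2\Delta}<\mu_p(Y)$. Fix a successful outcome for which $Z\in Y$.

Every remainder encountered has the form $F-Z'$ with $F\in\mathcal F$ and $Z'\subseteq Z$. It is nonempty, because $Z$ does not cover $F$. The family left after the last round is consequently empty. By induction over the rounds, every member of $\mathcal F$ contains a member of $\mathcal G$.

Finally, a matching put into $\mathcal G$ in round $i$ has more than $(1-1/L)\ell_i$ edges. Since $1\le R\le e^L$, its term in (4.4) is at most $(e/R)^{\ell_i}$. The round contributes at most $(e^3Q/R)^{\ell_i}=3^{-\ell_i}$. These contributions sum to at most $1/2$. ∎

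## 5. THE LOWER BOUND

Only a few properties of (2.2) are needed, and it is convenient to isolate them. A *system of arity $d$* has a finite set of nodes, one of which is the entry $s_0$, and equations

$$f_j=\pi_j\quad(j\in E),\qquad f_s=\Phi_s(f_{t_1},\dots,f_{t_d})\quad(s\text{ a node}). \tag{5.1}$$

The arguments $t_1,\dots,t_d$ depend on $s$. They may be nodes or exits, and repetitions and cycles are allowed. Each $\Phi_s:\mathbb R^d\to\mathbb R$ is nondecreasing and satisfies

$$\Phi_s(0)=0,\qquad\Phi_s(x_1+c,\dots,x_d+c)=\Phi_s(x_1,\dots,x_d)+c. \tag{5.2}$$

Maxima, minima, and weighted averages have these properties. Every such function is nonexpansive in the maximum norm, and hence continuous.

For $\pi\in[0,1]^E$, iterate (5.1), starting from zero at the nodes. The iterates are nondecreasing and bounded by one. Their limit solves (5.1), and we take it as the value $f(\pi)$. The error is again defined by (2.3). Induction on the iterates gives a comparison rule:

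> If $g\ge0$, if $g_j\ge\pi_j$ at every exit, and if $g_s\ge\Phi_s(g_{t_1},\dots,g_{t_d})$ at every node, then $g\ge f(\pi)$.

**Theorem 3.** *Let $0<\gamma\le1/2$, and let $r$ be a positive integer satisfying*

$$32\,rL^{3/2}+2L\sqrt{dr}\le\frac{\gamma\sqrt k}{64},\qquad L=\log k. \tag{5.3}$$

*Every system of arity $d$ with error at most $1/2-\gamma$ for $B_k$ has at least $e^r$ nodes.*

*Proof.* Suppose that there are fewer. We shall find a perfect matching $M$ for which the comparison rule forces the value of the prices "one on $M$, zero elsewhere" to be too small.

Put $p=\gamma/3$. Condition (5.3) implies

$$L\ge4,\qquad p\ge1/k,\qquad dr<k,\qquad r/k<2\gamma/3.$$

For $Z\subseteq U$, let $\pi^Z$ be one on the edges covered by $Z$ and zero elsewhere. By (2.4),

$$h(\pi^Z)\le|Z|/k. \tag{5.4}$$

*Step 1: the penalty.* Apply Lemma 2 to the subsets of $U$ with measure $\mu_p$. Use one function for each pair $(s,C)$, where $s$ is a node and $C$ is a matching with at most $r$ edges. The function is $Z\mapsto f_s(\pi^Z)$, and its domain consists of the sets $Z$ that cover $C$. Each domain has measure at least $p^r$.

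The number $J$ of pairs is at most $e^r(k^2+1)^r$. Take $\delta=p^r/(4J)$, and put $\Delta=4rL$. Then

$$\log(1/\delta)\le\log4+r(3L+2)\le\Delta.$$

Let $\psi$ be the penalty supplied by the lemma. For every node or exit $t$ and every matching $F$, define

$$\theta_t(F)=\min\{f_t(\pi^Z)+\psi(Z):\ Z\text{ covers }F\}. \tag{5.5}$$

For a node $s$ and $|C|\le r$, let $Y(s,C)$ be the family of sets attaining the minimum $\theta_s(C)$. Lemma 2 gives

$$\mu_p(Y(s,C))\ge e^{-\Delta},\qquad\mu_p\{\psi>0\}\le p^r/4. \tag{5.6}$$

*Step 2: the entry.* Let $|C|\le r$. By independence and Markov's inequality, with probability at least $p^r/2$ the set $Z$ contains the left ends of $C$ and at most $4pk$ other vertices. By (5.6), some such $Z$ has $\psi(Z)=0$. The assumed error bound and (5.4) give

$$\theta_{s_0}(C)\le\frac12-\gamma+4p+\frac rk<\frac12+\gamma. \tag{5.7}$$

*Step 3: the matching.* We claim that there is a perfect matching $M$ with the following property. For every node $s$ there is $C_s\subseteq M$, with $|C_s|\le r$, such that

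$$\theta_s(F)\le\theta_s(C_s)\qquad\text{for all }F\subseteq M\text{ with }|F|\le dr. \tag{5.8}$$

For each pair $(s,C)$, let $\mathcal F(s,C)$ consist of the matchings that have at most $dr$ edges, share no edge with $C$, and are covered by no member of $Y(s,C)$. Since $p\sqrt Q\ge\gamma\sqrt k/64$, condition (5.3) implies (4.3) with $\ell=dr$. Also $dr<k<e^\Delta$. Let $\mathcal G(s,C)$ be the family given by Lemma 4. Its members are nonempty and share no edge with $C$.

Choose $M$ uniformly among the perfect matchings, and fix a node $s$. Begin with $C=\varnothing$. As long as $|C|\le r$ and $M$ contains a member $T$ of $\mathcal G(s,C)$, replace $C$ by $C\cup T$. Say that $s$ *overflows* if this ends with $|C|>r$.

A fixed matching with $b$ edges lies in $M$ with probability

$$\frac{(k-b)!}{k!}\le(k!)^{-b/k}\le\Big(\frac ek\Big)^b=e^{-b}R^{-b}.$$

Hence a particular sequence $T_1,\dots,T_m$ leading to overflow occurs with probability at most $e^{-r}\prod_iR^{-|T_i|}$. The family from which $T_i$ is taken is determined by $s$ and the preceding terms. Applying (4.4) successively, from the last term to the first, shows that these products sum to at most $2^{-m}$ over all sequences of length $m$. Thus $s$ overflows with probability at most

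$$e^{-r}\sum_{m\ge1}2^{-m}=e^{-r}.$$

There are fewer than $e^r$ nodes, so for some $M$ none overflows. Fix this $M$, and let $C_s$ be the final set for $s$.

If $F\subseteq M$ and $|F|\le dr$, then $F\setminus C_s$ contains no member of $\mathcal G(s,C_s)$. It is therefore not in $\mathcal F(s,C_s)$, and some $Z\in Y(s,C_s)$ covers it. This $Z$ also covers $C_s$, so it covers $F$. Using it in (5.5) proves (5.8).

*Step 4: comparison.* For an exit $j$, put $C_j=\{j\}$ if $j\in M$, and $C_j=\varnothing$ otherwise. At every node and exit define

$$g_t=\theta_t(C_t).$$

Then $g\ge0$, and $g_j\ge1$ for $j\in M$.

Let $s$ be a node with arguments $t_1,\dots,t_d$. The set $F=C_{t_1}\cup\dots\cup C_{t_d}$ lies in $M$ and has at most $dr$ edges. Choose $Z$ attaining $\theta_s(F)$. By (5.8), (5.1), and (5.2),

$$
\begin{aligned}
g_s&\ge f_s(\pi^Z)+\psi(Z)\\
&=\Phi_s\big(f_{t_1}(\pi^Z)+\psi(Z),\ \dots,\ f_{t_d}(\pi^Z)+\psi(Z)\big)\\
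&\ge\Phi_s(g_{t_1},\dots,g_{t_d}).
\end{aligned}
$$

The last inequality holds because $Z$ covers each $C_{t_i}$.

Let $\pi$ be the indicator vector of $M$. The comparison rule and (5.7) give $f_{s_0}(\pi)\le g_{s_0}<1/2+\gamma$. But $h(\pi)=1$, so the error exceeds $1/2-\gamma$. This contradiction proves the theorem. ∎

**Theorem 4.** *Let $0<\gamma\le1/2$. If a replacement for $B_k$, with one or two players, has size $N$ and error at most $1/2-\gamma$, then*

$$N+k^2\ \ge\ \exp\Big(\frac{\gamma\sqrt k}{9000\,(\log k)^{3/2}}\Big). \tag{5.9}$$

*Proof.* Write each average in (2.2) as a succession of weighted averages of two terms, and treat the maxima and minima likewise. Since $|W|\le N$, this produces a system of arity two with at most

$$N(N+k^2)+N\le(N+k^2)^2$$

nodes. Its value restricts to a solution of (2.2). That solution is unique, so the error is unchanged.

Put $x=\gamma\sqrt k/(2176\,L^{3/2})$. If $x<1$, then (5.9) is immediate. Otherwise $L\ge2$, and $r=\lfloor x\rfloor$ satisfies (5.3) with $d=2$, since the left side is at most $34\,rL^{3/2}$. Theorem 3 gives $N+k^2\ge e^{r/2}\ge e^{x/4}$, which implies (5.9). ∎

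Theorem 3 also applies to descriptions between cases (a) and (b). Allow each auxiliary state an arbitrary nonempty compact set of distributions, all supported on the same $d$ successors. The largest and smallest expectations over such a set are nondecreasing and satisfy (5.2). For fixed $\gamma>0$ and $\alpha>0$, and $d\le k^{1-\alpha}$, error $1/2-\gamma$ therefore still requires $\exp(k^{\Omega(1)})$ auxiliary states, however complicated their sets may be.

## 6. A REPLACEMENT OF POLYNOMIAL SIZE

Error $1/2$ is easy to attain: toss a fair coin to decide whether the exit is chosen freely or uniformly at random. The following construction does slightly better. By Theorem 4, its improvement is the largest possible in polynomial size, up to logarithmic factors.

**Theorem 5.** *There is an acyclic one-player replacement for $B_k$ of size $O(k^{9/2})$ and error at most $1/2-1/(4\sqrt k)$.*

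*Proof.* Number the vertices on each side, and put $b=\lceil\sqrt k\rceil$ and $\beta=b/k$. Order the edges of a matching by their left ends. Call the matching *monotone* if its right ends then increase throughout or decrease throughout. By the theorem of Erdős and Szekeres [9], any sequence of more than $(b-1)^2$ distinct numbers has a monotone subsequence of length $b$. Thus every perfect matching contains a monotone matching with $b$ edges.

Let $D$ be the convex hull of the uniform distributions on monotone matchings with $b$ edges. It has the following exact replacement. A state records a direction, a position $i$, and an edge $j$ that is the $i$-th edge of some such matching in that direction. The entry chooses a state with $i=1$. At a state with $i<b$, the controller chooses a state of position $i+1$ and the same direction whose edge can follow $j$. The chain exits at $j$ with probability $1/(b-i+1)$ and otherwise moves to the chosen state. At position $b$ it exits at $j$. There are $O(bk^4)$ columns.

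Let $\Sigma$ be the set of all distributions on $E$, which needs $k^2$ columns, and put

$$X'=\beta D+(1-\beta)\Sigma.$$

Every extreme point of $B_k$ belongs to $X'$. Also, every matching extends to a perfect matching. Hence, for $\pi\in[0,1]^E$,

$$0\le\max_{P\in X'}\pi P-h(\pi)\le1-\beta. \tag{6.1}$$

The uniform distribution $P^0$ on $E$ belongs to $B_k$, so

$$-1\le\pi P^0-h(\pi)\le0. \tag{6.2}$$

One initial chance move now gives a replacement with $X=\lambda X'+(1-\lambda)P^0$. Take $\lambda=1/(2-\beta)$. By (6.1) and (6.2), its error is at most

$$\max\{\lambda(1-\beta),\,1-\lambda\}=\frac{1-\beta}{2-\beta}\le\frac12-\frac\beta4\le\frac12-\frac1{4\sqrt k}.\qquad∎$$

Fix $K\ge5$, and let $\varepsilon_k$ be the infimum of the errors of replacements for $B_k$ of size at most $k^K$. With either one or two players, Theorems 4 and 5 give, for large $k$,

$$\frac1{4\sqrt k}\ \le\ \frac12-\varepsilon_k\ \le\ O\Big(\frac{K(\log k)^{5/2}}{\sqrt k}\Big).$$

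For a fixed error strictly between $0$ and $1/2$, the least size is not determined here. It lies between $\exp(k^{1/2-o(1)})$ and $k2^{k-1}$.
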